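# The Price of Dropping the JVP: Optimal Rates for One-Step Generative Modeling from Scratch

Claude

*Autonomous unpublished manuscript*

## Abstract

Solution Flow Models train a one-step generator by comparing network evaluations on a straight line between data and noise, with no teacher and no Jacobian-vector product (JVP). We determine how accurate such training can be. We consider all squared consistency losses on $N$ noise levels, with arbitrary real weights on pairs of levels, whose stationary equations are polynomially conditioned. Over data distributions in $\mathbb R^n$ with a Lipschitz velocity field, the optimal worst-case 2-Wasserstein error is $\sqrt n\,N^{-2+o(1)}$, for all $n$ above a constant. Accuracy $\epsilon$ therefore costs $(\sqrt n/\epsilon)^{1/2+o(1)}$ levels. The upper bound rests on a dimension-free estimate for every derivative of the solution function along the training line. The lower bound uses one distribution that defeats all choices of levels and weights, whatever their formal order.

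| Training targets | Noise levels for error $\epsilon$ | Result |
|---|---|---|
| Conditional velocity, nonnegative weights, destination $0$ | at least $c\sqrt n/\epsilon$ | Proposition 2 |
| **Conditional velocity, best well-conditioned weights** | $(\sqrt n/\epsilon)^{1/2+o(1)}$, **necessary and sufficient** | **Theorems 2 and 3** |
| Marginal velocity | at most $\mathrm{polylog}(n/\epsilon)$ | Proposition 3 |

**Table 1: The cost of JVP-free training** for data in $\mathbb R^n$ with a Lipschitz velocity field.

## 1 Introduction

Consistency models (Song et al., 2023) and their two-time extensions replace the numerical solution of a generative ODE by one network evaluation. Continuous-time objectives (Lu & Song, 2024; Geng et al., 2025) differentiate the network along the training trajectory, which requires a JVP. Luo et al. (2025) showed with SoFlow that a finite difference can replace this derivative and still give better samples than MeanFlow.

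This leaves open what the replacement costs. The error bound of Luo et al. assumes that the loss formed with the *marginal* velocity is uniformly small, and its constant involves second derivatives of the trained network. Training from scratch uses the *conditional* velocity, which is random. It is not clear how the resulting bias grows with the dimension, or how much of it a better finite difference could remove.

In this work, we answer both questions under the assumption on which SoFlow is formulated, namely that the velocity field is Lipschitz.

- **Upper bound.** An explicit loss with signed weights reaches error $\widetilde O(\sqrt n/N^2)$ with $N$ levels and $\widetilde O(N)$ least-squares regressions. Thus $\widetilde O(n^{1/4}\epsilon^{-1/2})$ levels suffice. No smoothness of the network is assumed.
- **Lower bound.** No polynomially conditioned choice of levels and weights improves the exponent $2$ or the factor $\sqrt n$. The bound concerns the generated distribution itself, so it cannot be avoided by learning a different transport map.

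Targets built from the marginal velocity need only polylogarithmically many levels on the same class. The polynomial cost therefore comes from the conditional velocity, and it is not a cost of discretizing the ODE.

## 2 Related Work

**Theory of Consistency Training.** The closest result is by Li et al. (2024). They show that sequential consistency training reaches $\mathcal W_1$ error $\epsilon$ with $\widetilde O(n^{5/2}/\epsilon)$ levels, assuming Lipschitz flow maps and polynomially bounded support. Our assumption is on the velocity, and our loss is different. Issenhuth et al. (2025) analyze the gap between the training and distillation losses. Shen et al. (2026) and Nath et al. (2026) prove convergence of stop-gradient dynamics for objectives that use a JVP, and Wang et al. (2026) give statistical rates for MeanFlow. We know of no earlier lower bound that covers all levels and weights.

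**High-order Estimates for Diffusions.** Gatmiry et al. (2026) bound high derivatives along ODE trajectories and use collocation for sampling. Dimension-free estimates through posterior cumulants are used in recent work on log-concave sampling (OpenAI, 2026; Chen et al., 2026). In particular, split norms and the Appell argument of our Lemma 2 appear in arXiv:2612.37448. These works concern sampling flows. We differentiate the solution function along the training line, whose direction remains random given the current point.

**Classical Tools.** Our weights are those of the Radau IIA method, and Proposition 1 adapts its stability theory (Hairer & Wanner, 1996) to conditional expectations. Lemma 1 is the Lipschitz transport argument of Kim & Milman (2012) and Mikulincer & Shenfeld (2023).

## 3 Preliminary: Flow Matching

Let $x_0\sim\mu$ and $x_1\sim\gamma=\mathcal N(0,I_n)$ be independent, and put
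$$x_t=(1-t)x_0+tx_1,\qquad u=x_1-x_0,\qquad v(x,t)=\mathbb E[u\mid x_t=x].$$
We write $p_t$ for the density of $x_t$ and $\Pi_t=\mathbb E[\,\cdot\mid x_t]$. The Euclidean norm of a vector or tensor is $|\cdot|$, and $\|Y\|=(\mathbb E|Y|^2)^{1/2}$. For $0<t<1$, Gaussian differentiation gives
$$v=-\frac{x+t\nabla\log p_t}{1-t},\qquad \nabla v=\frac It-\frac{1-t}{t^3}\operatorname{Cov}(x_0\mid x_t=x).\tag{1}$$

Let $\mathcal P_n(L)$ be the set of $\mu$ for which $v(\cdot,t)$ is $L$-Lipschitz for every $t\in(0,1]$. Such a $\mu$ is a Lipschitz image of $\gamma$, so it has all exponential moments. The class is closed under products.

The solution function $f(x,t,s)$ carries $x$ from time $t$ to time $s$ along $\dot X=v(X,t)$. It maps $p_t$ to $p_s$ and satisfies $\partial_tf+(\nabla f)v=0$. Hence, for a fixed destination $s$,
$$g(t):=f(x_t,t,s)\qquad\text{satisfies}\qquad \Pi_t\,g'(t)=0.\tag{2}$$
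The exact one-step generator is $f(x_1,1,0)\sim\mu$.

Unless stated otherwise, $C$ and $c$ are absolute constants, and $C_L$ depends only on $L$. Their values may change between lines.

## 4 JVP-Free Consistency Schemes

### 4.1 Formulations

A **scheme of size $N$** consists of levels $0\le t_0\le\dots\le t_N=1$, real weights $W_{ij}$ for $1\le i\le N$ and $0\le j\le N$ with $W_{ii}=0$, and an output scale $b$. A **model** is a family of square-integrable variables $F_i=f_i(x_{t_i})$ with $F_0=x_{t_0}$. Its generated sample is $F_{\rm out}=bF_N$. The loss and its functional gradient are
$$\frac12\sum_{i,j}W_{ij}\|F_i-\mathrm{sg}(F_j)\|^2,\qquad S_i(F)=\Pi_{t_i}\sum_jW_{ij}(F_i-F_j),\tag{3}$$
where sg is the stop-gradient operator. The model is **stationary** if $S_i(F)=0$ for all $i\ge1$.

Since $x_t+(l-t)u=x_l$, the squared solution consistency loss of SoFlow has this form once its destination is fixed and its times are restricted to a grid. Its weights are nonnegative. Signed weights describe every regression target that is an affine combination of evaluations on the training line, including central and higher-order differences. Repeated levels allow several networks at one time.

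A scheme has **condition number at most $\Gamma$** if $|b|\le\Gamma$ and the following holds for all data with finite second moment, in every dimension. A stationary model exists, and any two models satisfy
$$\max_{i,j}|W_{ij}|\cdot\max_i\|F_i-F_i'\|\le\Gamma\max_i\|S_i(F)-S_i(F')\|.\tag{4}$$
We exclude the case of all weights being zero, so the stationary model is unique. Condition (4) says that a small training residual certifies a small error.

### 4.2 Learning Objectives

Fix $q\ge2$. With $P_q$ the Legendre polynomial, let
$$z(c)=\tfrac{(-1)^q}{2}(P_q-P_{q-1})(2c-1).$$
Then $z(0)=1$ and $|z|\le1$ on $[0,1]$. Its zeros $0<c_1<\dots<c_q=1$ are the Radau nodes. They carry positive quadrature weights $\omega_i$ that integrate polynomials of degree at most $2q-2$ exactly. Put $c_0=0$, and let $\ell_0,\dots,\ell_q$ be the Lagrange basis for $c_0,\dots,c_q$.

We cut $[s,1]$ into blocks of equal length $h$. In a block $[a,a+h]$ we use the levels $a+hc_i$ and the weights
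$$W_{ij}=-\ell_j'(c_i),\qquad 1\le i\le q,\quad 0\le j\le q,\quad j\ne i.$$
Level $0$ of each block is the last level of the preceding block. The output scale is $b=1/(1-s)$.

Because $\sum_j\ell_j'=0$, we have $S_i(F)=\Pi_{t_i}\sum_j\ell_j'(c_i)F_j$. Thus $R_i(F):=S_i(F)/h$ is a discrete version of the residual in (2).

**Proposition 1.** *Consider one block and any data with finite second moment. Given $F_0\in L^2$ and square-integrable functions $S_i$ of $x_{t_i}$, exactly one choice of $F_1,\dots,F_q$ has these residuals. It satisfies*
$$\|F_q\|\le\|F_0\|+\max_i\|S_i\|,\qquad \max_i\|F_i\|\le4q^3\big(\|F_0\|+\max_i\|S_i\|\big).$$
*Moreover, $|W_{ij}|\le4q^5$. With $\tau=1/(32q^{10})$, the iteration $F_i\leftarrow F_i-\tau S_i(F)$ started at zero has, after $T$ rounds,*
$$\max_i\|S_i\|\le Cq^C(1-\tau/2)^{T/2}\|F_0\|.$$

Each update is a least-squares regression on a fixed target. The proof is in Appendix A.

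### 4.3 Regularity along the Training Line

The bias of the scheme is governed by high derivatives of $g$. The $k$-th derivative contains $k$ copies of the velocity $u$, whose fluctuations have norm of order $\sqrt n$. A termwise estimate therefore loses a power of $n$ that grows with $k$. Our first theorem shows that these powers cancel.

**Theorem 1.** *For $\mu\in\mathcal P_n(L)$, $0<s\le t\le1$ and every $k\ge1$,*
$$\Big\|\frac{d^k}{dt^k}f(x_t,t,s)\Big\|\le\sqrt n\,(C_Lk)^{Ck}\,s^{1-k}.$$

The factor $\sqrt n$ only counts the output coordinates. The hypothesis concerns the first derivative of $v$, while the conclusion covers every order. The proof is in Appendix B.

## 5 Results

### 5.1 The Optimal Rate

**Theorem 2 (Upper bound).** *For $N\ge N_0(L)$, take the scheme of Section 4.2 with $q=\lceil\log N\rceil$, $\lfloor N/q\rfloor$ blocks and $s=(\log N)^{C_0}/N$, where $C_0$ is an absolute constant. It has size at most $N$ and condition number at most $N^2$. For all $n$, all $\mu\in\mathcal P_n(L)$ and every model $F$,*
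$$\mathcal W_2(\operatorname{Law}F_{\rm out},\mu)\le\|F_{\rm out}-f(x_1,1,0)\|\le\max_i\|R_i(F)\|+\frac{\sqrt n\,(\log N)^C}{N^2}.$$
*A model with $\max_i\|R_i(F)\|\le N^{-3}\|x_s\|$ is obtained by $N(\log N)^C$ exact regressions.*

**Theorem 3 (Lower bound).** *For every $\alpha\ge1$ there is $n_0$ with the following property. For every $\eta>0$, every $N\ge N_0(\alpha,\eta)$ and every $n\ge n_0$, there is $\mu\in\mathcal P_n(2)$ such that the stationary model of every scheme with size at most $N$ and condition number at most $N^\alpha$ satisfies*
$$\mathcal W_2(\operatorname{Law}F_{\rm out},\mu)\ge\sqrt n\,N^{-2-\eta}.$$

The proofs are in Appendices C and D. Together they give, for $L\ge2$, $\alpha\ge2$ and uniformly in $n\ge n_0(\alpha)$,
$$\inf_{\text{schemes}}\ \sup_{\mu\in\mathcal P_n(L)}\mathcal W_2(\operatorname{Law}F_{\rm out},\mu)=\sqrt n\,N^{-2+o(1)}.$$

The exponent has a simple explanation. A Lipschitz velocity permits a density oscillation of frequency $\xi$ and amplitude $1/\xi$, which moves mass by $\xi^{-2}$. Any $N$ levels leave a gap of length about $1/N$, and conditional expectation across this gap erases frequencies well above $N$. The difficulty is that the oscillation of the data can itself carry information across the gap. We suppress this effect by spreading the oscillation over many frequencies.

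### 5.2 Comparison with Other Objectives

**Nonnegative Weights.** The usual losses attain at most half of the optimal exponent, even on Gaussian data.

**Proposition 2.** *Let a scheme of size $N$ have $t_0=0$, $b=1$, nonnegative weights and finite condition number. For $\mu=\gamma$, its stationary model has $\mathcal W_2$ error at least $c\sqrt n/N$.*

**Marginal Velocity Targets.** SoFlow also learns $v$ through a Flow Matching loss and mixes this prediction into its guided targets. Targets that use $v$ fall outside (3), and they can escape the lower bound. We record a collocation result, in the spirit of Gatmiry et al. (2026), to make the separation explicit.

**Proposition 3.** *For $0<\epsilon\le1/2$ there are $C_L\log^C(n/\epsilon)$ levels such that, for every $\mu\in\mathcal P_n(L)$, a target computed from $x_1$ and evaluations of $v$ at these levels approximates $f(x_1,1,0)$ within $\epsilon$ in $L^2$.*

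Both propositions are proved in Appendix E.

## 6 Conclusion

For Lipschitz velocity fields, well-conditioned consistency training without a teacher or a JVP has optimal error $\sqrt n\,N^{-2+o(1)}$. Signed weights attain this rate, and the marginal velocity gives an exponential saving beyond it.

These are population results for squared losses, and the constants grow exponentially with $L$. They do not cover adaptive loss weights, guidance, finite samples or the optimization of a neural network.

# Appendix

## A Stability of One Block

We prove Proposition 1. We use the Markov and Nikolskii inequalities for a polynomial $\pi$ of degree $m$ on $[0,1]$:
$$\sup\|\pi'\|\le2m^2\sup\|\pi\|,\qquad \sup\|\pi\|^2\le(m+1)^2\int\|\pi\|^2.$$
They extend to Hilbert-valued polynomials by testing against unit vectors. The first gives $|z'|\le2q^2$, and hence $c_1\ge1/(2q^2)$.

Let $F(c)=\sum_j\ell_j(c)F_j$. Since $F_i$ is a function of $x_{t_i}$, we have $\langle F_i,S_i\rangle=\langle F_i,F'(c_i)\rangle$.

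**Zero incoming value.** If $F_0=0$, write $F(c)=c\,\pi(c)$ with $\deg\pi\le q-1$. Exact quadrature gives
$$\sum_i\frac{\omega_i}{c_i}\langle F_i,S_i\rangle=\int_0^1\langle\pi,\pi+c\pi'\rangle\,dc=\frac12\|F_q\|^2+\frac12\int_0^1\|\pi\|^2.\tag{5}$$
Put $\|F\|_\omega^2=\sum_i(\omega_i/c_i)\|F_i\|^2$. Then
$$\|F\|_\omega^2\le\int\|\pi\|^2\le2q^2\|F\|_\omega^2.$$
So $S$ is coercive with constant $1/2$ in this norm, and the Lax–Milgram theorem gives existence and uniqueness.

The left side of (5) is at most $(\int\|\pi\|^2)^{1/2}\max_i\|S_i\|$. Therefore $\|F_q\|\le\max_i\|S_i\|$ and $\max_i\|F_i\|\le2q\max_i\|S_i\|$.

Since $\ell_0=z$, a general $F_0$ reduces to this case on replacing $S_i$ by $S_i-z'(c_i)\Pi_{t_i}F_0$. This proves existence, uniqueness and the second inequality of the proposition.

**Zero residual.** Write $F=\tilde F+\sigma z$, where $\deg\tilde F\le q-1$ and $\sigma=F_0-\tilde F(0)$. The polynomial $z$ is orthogonal to polynomials of degree at most $q-2$. Quadrature and integration by parts therefore give
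$$\sum_i\omega_i\langle F_i,S_i\rangle=\int_0^1\langle\tilde F,\tilde F'+\sigma z'\rangle\,dc=\tfrac12\|F_q\|^2-\tfrac12\|F_0\|^2+\tfrac12\|\sigma\|^2.$$
If all $S_i$ vanish, then $\|F_q\|\le\|F_0\|$. Adding the two cases proves the first inequality.

**Weights and iteration.** For $j\ge1$, write $\ell_j=c\,\tilde\ell_j/c_j$. Quadrature gives $\int\tilde\ell_j^2=\omega_j\le1$, so $|\ell_j|\le2q^3$ and $|\ell_j'|\le4q^5$.

For $F_0=0$, the polynomial inequalities give
$$\max_i\|S_i\|\le\sup\|F'\|\le2\sqrt2\,q^4\|F\|_\omega,$$
so $\|S\|_\omega\le4q^5\|F\|_\omega$. With (5), one round multiplies the squared $\omega$-distance to the stationary point by at most $1-\tau+16q^{10}\tau^2=1-\tau/2$. The initial distance is at most $Cq^4\|F_0\|$, which proves the last claim. ∎

## B Theoretical Analysis of the Training Line

We prove Theorem 1. The **split norm** $\|K\|_*$ of a tensor of order at least two is the largest operator norm of a matrix obtained by dividing its indices into two nonempty sets.

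### B.1 Posterior Cumulants

Say that a law has Poincaré constant $P$ if $\operatorname{Var}\varphi\le P^2\,\mathbb E|\nabla\varphi|^2$ for all polynomials $\varphi$.

**Lemma 1.** *For $\mu\in\mathcal P_n(L)$, the law of $u$ given $x_t=x$ has Poincaré constant $e^L$.*

**Proof.** Let $\mu_{\beta,y}\propto e^{y\cdot x_0-\beta|x_0|^2/2}\mu$. For $\beta>0$, these are exactly the posteriors of $x_0$ at time $t(\beta)=1/(1+\sqrt\beta)$. By (1), their covariances are at most $\chi(\beta)I$, where $\chi=t^2(1+Lt)/(1-t)$.

Take $Y\sim\mu_{\beta,y}$ and an independent standard Gaussian $\zeta$. The laws of $\tau Y+\zeta$, for $\tau\ge0$, are transported by the velocity field whose value at $y'$ is the mean of $\mu_{\beta+\tau^2,\,y+\tau y'}$. Its Jacobian has norm at most $\tau\chi(\beta+\tau^2)$.

Put $t=t(\beta)$ and $t'=t(\beta+\tau^2)$. Since $d\beta/dt=-2(1-t)/t^3$, the flow up to time $\tau$ has Lipschitz constant at most
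$$\exp\Big(\frac12\int_\beta^{\beta+\tau^2}\chi\Big)=\exp\Big(\int_{t'}^t(l^{-1}+L)\,dl\Big)\le e^Lt/t'.$$
By the Gaussian Poincaré inequality, $Y+\zeta/\tau$ has Poincaré constant $e^Lt/(\tau t')$. As $\tau\to\infty$ we have $\tau t'\to1$, so $Y$ has constant $e^Lt$. Now use $u=(x-x_0)/t$. The case $t=1$ follows by continuity. ∎

For a random vector $u$, let $\Lambda(a)=\log\mathbb Ee^{a\cdot u}$ and $G_a=e^{a\cdot u-\Lambda(a)}$. Its cumulants are $\kappa_m=\nabla_a^m\Lambda(0)$, and its Appell tensors are $A_m=\nabla_a^mG_a|_{a=0}$.

**Lemma 2.** *If $u$ has Poincaré constant $P$, then $\|\langle A_m,T\rangle\|\le m!P^m|T|$ for every fixed tensor $T$, and $\|\kappa_m\|_*\le m!(2P)^m$ for $m\ge2$.*

**Proof.** We may take $T$ symmetric. For $m\ge1$, the polynomial $\langle A_m,T\rangle$ has mean zero and $i$-th partial derivative $m\langle A_{m-1},T_{\cdot\, i}\rangle$. The first bound follows by induction.

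It follows that $B_{ij}=\mathbb E[A_i\otimes A_j]/(i!j!)$ has operator norm at most $P^{i+j}$ across its natural split. We have
$$\Lambda(a+a')-\Lambda(a)-\Lambda(a')=\log\Big(1+\sum_{i,j\ge1}B_{ij}[a^{\otimes i},a'^{\otimes j}]\Big).$$
Compare terms of bidegree $(p,p')$. This writes $\kappa_{p+p'}/(p!\,p'!)$ as a sum of at most $2^{p+p'}$ tensor products of the $B_{ij}$, symmetrized on each side, with coefficients of modulus at most one. Each product has operator norm at most $P^{p+p'}$. ∎

From now on, $\Lambda$, $G_a$, $A_m$ and $\kappa_m$ refer to the law of $u$ given $x_t=x$. Define
$$\Psi(x,a,t)=\log p_t(x)+\Lambda(x,a,t),\qquad K_{r,j}=\nabla_x^r\nabla_a^j\Psi\big|_{a=0}.$$
Up to a function of $t$, we have
$$\Psi=-\frac{|x|^2}{2t^2}+\frac{a\cdot x}t+\log\mathbb E_\mu\exp\Big(\frac{((1-t)x-ta)\cdot x_0}{t^2}-\frac{(1-t)^2|x_0|^2}{2t^2}\Big).$$
For $r+j\ge2$, it follows that $K_{r,j}=(-(1-t)/t)^r\kappa_{r+j}$, with an additional $-I/t^2$ in $K_{2,0}$ and $I/t$ in $K_{1,1}$. Lemmas 1 and 2 give, with $M=3e^L$,
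$$\|K_{r,j}\|_*\le(r+j)!\,M^{r+j}\,t^{-r}\qquad(r+j\ge2).\tag{6}$$

### B.2 Spatial Derivatives

Fix a unit vector $\theta$, and put $\phi(x,t)=\theta\cdot f(x,t,s)$.

**Lemma 3.** *For $r\ge1$, $|\nabla^r\phi|\le(C_Lr)^{Cr}s^{1-r}$.*

**Proof.** Regard $\nabla^rf(x,t,l)$ as a linear map $(\mathbb R^n)^{\otimes r}\to\mathbb R^n$. Let $b_r$ be the supremum of its operator norm over $x$ and $s\le l\le t\le1$. Then $|\nabla^r\phi|\le b_r$ and $b_1\le M$.

For $r\ge2$, differentiate the ODE $r$ times and use variation of constants. Since $\nabla^pv=K_{p,1}$ and $\int_s^1l^{-p}\,dl\le s^{1-p}$ for $p\ge2$, we obtain
$$b_r\le\sum_{\pi:\,|\pi|\ge2}(|\pi|+1)!\,M^{|\pi|+2}s^{1-|\pi|}\prod_{B\in\pi}b_{|B|},$$
where $\pi$ runs over partitions of $\{1,\dots,r\}$.

Iterating gives a sum over at most $(2r)^{2r}$ rooted trees with $r$ labelled leaves. In each tree there are at most $r-1$ internal vertices, and the numbers $|\pi|-1$ at these vertices add up to $r-1$. Each tree thus contributes at most $(3r)!\,M^{Cr}s^{1-r}$. ∎

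By (6) and Lemma 3, all expressions below have polynomial growth in $(x,u)$, uniformly for $t\in[s,1]$. This justifies differentiation in $L^2$ and integration by parts.

### B.3 Time Derivatives

Let $D=\partial_t+v\cdot\nabla$, and let $\mathcal D=\partial_t+u\cdot\nabla$ at fixed $u$. Then $D\phi=0$, and $\theta\cdot g^{(k)}$ is $\mathcal D^k\phi$ evaluated at $(x_t,u,t)$. Repeated indices are summed.

We use three kinds of operators on tensor fields, called **letters**.

- The gradient $\nabla$ adds an index.
- Its adjoint $\delta$ in $L^2(p_t)$ removes an index, by $\delta_iT_i=-\partial_iT_i-(\partial_i\log p_t)T_i$.
- A **gate** is a tensor $K_{r,j}$ whose indices are divided into a nonempty set of inputs and a nonempty set of outputs. It contracts its inputs with indices of the field and adds its outputs.

A **word** is a composition of letters, with any reordering of indices allowed. Its $x$-degree is the number of letters $\nabla$ and $\delta$ plus the sum of $r$ over its gates. Its $a$-degree is the sum of $j$ over its gates.

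A gate has pointwise operator norm at most $\|K_{r,j}\|_*$. It never contracts two of its own indices, so no trace over $\mathbb R^n$ appears.

**Lemma 4.** *$\mathcal D^k\phi$ is a sum of at most $(Ck)^{Ck}$ terms $\pm\langle A_m,w\phi\rangle$, where $w$ is a word of $x$-degree $k$ and $a$-degree $k-m$.*

**Proof.** Differentiating $\mathbb E[\varphi(x_t)e^{a\cdot u}]$ for test functions $\varphi$ gives $\partial_te^\Psi=-\nabla_x\cdot\nabla_ae^\Psi$. Equivalently,
$$\partial_t\Psi=-\Psi_{x^ia^i}-\Psi_{x^i}\Psi_{a^i}.\tag{7}$$

*Commuting $D$ with letters.* Using $D\log p_t=-\nabla\cdot v$, we find
$$[D,\partial_i]T=-(\partial_iv_j)\,\partial_jT,\qquad [D,\delta]T=-\delta_j\big((\partial_iv_j)T_i\big).\tag{8}$$
Each formula adds a gate $K_{1,1}$.

For a nonempty list $I$ of $x$- and $a$-variables, differentiating (7) at $a=0$ gives
$$D\Psi_I=\delta_i\Psi_{Ia^i}-\sum_{\emptyset\ne J\subsetneq I}\Psi_{Jx^i}\Psi_{(I\setminus J)a^i}.\tag{9}$$
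Suppose that $\Psi_I$ is a gate. Multiplication by the first term of (9) is a sum of two words, because
$$(\delta_i\Psi_{Ia^i})T=\delta_i(\Psi_{Ia^i}T)+\Psi_{Ia^i}\partial_iT.$$
In each remaining term, $I$ contains an input and an output, and both $J$ and $I\setminus J$ are nonempty. So one of these two parts contains an input while the other contains an output. Apply the former first, with $i$ as an output, and the latter second, with $i$ as an input. This expresses the term as a composition of two gates.

Thus the commutator of $D$ with any letter is a signed sum of words in which both degrees have increased by one.

*Differentiating the Appell tensors.* Put $\Xi_i(a)=\Lambda_{a^i}(a)-v_i$. Subtracting from (7) its value at $a=0$ gives $D\Lambda=\delta_i\Xi_i-\Lambda_{x^i}\Xi_i$. Also $(u_i-v_i)G_a=\partial_{a^i}G_a+\Xi_iG_a$. For a field $T(x,t)$, these identities give
$$\mathcal D(G_aT)=G_a\,DT+(\partial_{a^i}G_a)(\partial_iT-\Lambda_{x^i}T)-G_a\,\delta_i(\Xi_iT).$$
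Both $\Lambda_{x^i}$ and $\Xi_i$ vanish at $a=0$. Differentiating in $a$ along a list $I$ of $m$ indices therefore yields
$$\mathcal D(A_IT_I)=A_I\,DT_I+A_{Ii}\,\partial_iT_I-\sum_{\emptyset\ne J\subseteq I}\Big[A_{(I\setminus J)i}\,\Psi_{a^Jx^i}T_I+A_{I\setminus J}\,\delta_i(\Psi_{a^Ja^i}T_I)\Big].\tag{10}$$
The new tensors are gates with inputs $J$ and output $i$. For $T=w\phi$ we have $DT=[D,w]\phi$, which expands by (8) and (9). Every resulting term has the required form. Its $x$-degree has increased by one, and so has the sum of $m$ and its $a$-degree.

*Counting terms.* Give a term the mass $m!\prod_{\rm gates}(r+j)!\ge1$. At stage $k$, a term has $m\le k$, at most $2k$ letters, and gates of order at most $2k$. Since
$$\sum_p\binom dp(p+1)!\,(d-p+1)!\le(d+1)^3d!,$$
formulas (8)–(10) multiply the total mass by at most $C(k+1)^4$. The total mass bounds the number of terms. ∎

**Lemma 5.** *Each word $w$ in Lemma 4 satisfies $\|w\phi\|_{L^2(p_t)}\le(C_Lk)^{Ck}s^{1-k}$.*

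**Proof.** Write $\|w\phi\|^2=\langle\phi,w^*w\phi\rangle$. The adjoint of a gate is a gate. So $w^*w$ is a word with $x$-degree $2k$, $a$-degree at most $2k$, and at most $4k$ letters.

We reorder it using
$$\partial_iK=K\partial_i+(\partial_iK),\qquad K\delta_i=\delta_iK+(\partial_iK),\qquad \partial_j\delta_i=\delta_i\partial_j-\partial_{ij}\log p_t.$$
The last term in each identity is a gate. The new index is an output in the first identity and an input in the second. In the third, the gate is $K_{2,0}$ with input $i$ and output $j$. Both degrees are preserved.

Sorting a word takes at most $16k^2$ swaps. Each swap creates one extra word with fewer letters of type $\nabla$ or $\delta$, and with no more letters in total. Thus $w^*w$ is a signed sum of at most $(17k^2)^{2k}$ words of the form $\delta^pK\cdots K\nabla^{p'}$.

These words map scalars to scalars and are nonempty. Every gate needs an input and leaves an output, so $p,p'\ge1$. The orders of the gates add up to at most $4k$. By (6) and Lemma 3,
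$$\big|\mathbb E\langle\nabla^p\phi,K\cdots K\nabla^{p'}\phi\rangle\big|\le(C_Lk)^{Ck}s^{2-p-p'-\sum r}=(C_Lk)^{Ck}s^{2-2k}.\qquad∎$$

**Proof of Theorem 1.** Conditioning on $x_t$ and applying Lemmas 1 and 2 gives
$$\|\langle A_m,w\phi\rangle\|\le m!\,e^{Lm}\|w\phi\|.$$
Lemmas 4 and 5 then give $\|\theta\cdot g^{(k)}\|\le(C_Lk)^{Ck}s^{1-k}$. Sum the squares over an orthonormal basis of vectors $\theta$. ∎

## C Proof of the Upper Bound

**Lemma 6.** *For $\mu\in\mathcal P_n(L)$ and $0<s\le1/4$,*
$$\big\|f(x_1,1,s)/(1-s)-f(x_1,1,0)\big\|\le C_L\sqrt n\,s^2\sqrt{\log(1/s)}.$$

**Proof.** Put $\vartheta=t/(1-t)$, and let $\tilde p_\vartheta$ be the density of $x_0+\vartheta x_1$. By (1), the rescaled trajectory $Y=f(x_1,1,t)/(1-t)$ has law $\tilde p_\vartheta$ and solves $dY/d\vartheta=-\vartheta\nabla\log\tilde p_\vartheta(Y)$. Also by (1), the Hessian of $\log\tilde p_\vartheta$ has operator norm at most $(1+L)/\vartheta$.

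The Fisher information $J(\vartheta)$ of $\tilde p_\vartheta$ satisfies $J(1)\le n$ and the standard identity $J'=-2\vartheta\,\mathbb E|\nabla^2\log\tilde p_\vartheta|^2$ (see Villani, 2000). Hence, for $\vartheta\le1$,
$$J(\vartheta)\le n+2n(1+L)^2\log(1/\vartheta).$$
The required distance is at most $\int_0^{2s}\vartheta\sqrt{J(\vartheta)}\,d\vartheta$. ∎

**Proof of Theorem 2.** Apply Proposition 1 to the difference of two models, one block at a time. This bounds the condition number by $Cq^8N\le N^2$.

Now compare $F$ with the model $g_i=g(t_i)$, which has the correct boundary value. By (2) and the remainder formula for the derivative of an interpolant at its nodes,
$$\|R_i(g)\|\le h^q\sup_t\|g^{(q+1)}(t)\|\le\sqrt n\,\big((C_Lq)^Ch/s\big)^q,$$
where the second inequality is Theorem 1. We have $h\le2q/N$. Choose $C_0$ larger than the exponent $C$ here by two. For $N\ge N_0(L)$, the ratio in parentheses is at most $e^{-3}$, so $\|R_i(g)\|\le\sqrt n\,N^{-3}$.

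Each block increases the endpoint error by at most $h\max_i\|R_i(F)-R_i(g)\|$. The block lengths add up to $1-s=1/b$. Therefore
$$\|F_{\rm out}-b\,f(x_1,1,s)\|\le\max_i\|R_i(F)\|+\sqrt n\,N^{-3}.$$
Lemma 6 completes the error bound.

Finally, $q^C$ rounds of the iteration in Proposition 1 make the residuals $S_i$ of a block at most $N^{-5}$ times the norm of its incoming value. These incoming norms then stay below $2\|x_s\|$. Since $h\ge1/N$, the claim about regressions follows. ∎

## D Proof of the Lower Bound

We may assume $\eta\le1/2$. It suffices to prove the bound $c\sqrt n\,N^{-2-2\eta}$ and then rename $\eta$. Constants in this section may depend on $\alpha$ and $\eta$, and $N$ is large. Put
$$k=\lceil12\alpha+16\rceil,\qquad m=k+2,\qquad \xi=\lceil N^{1+\eta}\rceil,\qquad d=\lceil N^{2+\eta}\rceil.$$
We first work in $\mathbb R^m$. Normalize $\max|W_{ij}|=1$, and let $\Gamma=N^\alpha$.

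### D.1 The Data Distribution

Write $x=(y,w)\in\mathbb R^k\times\mathbb R^2$. Fix a nonzero smooth function $0\le\beta\le1$ supported in $[1,2]$. For a small constant $c_0>0$, define
$$\rho(y,w)=\frac{c_0}\xi\,e^{-|y|^2/2}\cos\Big(\frac{\xi|y|^2}2\Big)\,\beta(|w|)\cos(\xi\arg w),\qquad \nu=(1+\rho)\gamma.$$
The factor in $y$ spreads the oscillation over many frequencies. The factor in $w$ provides a symmetry.

The function $\rho$ averages to zero under rotations of $w$, so $\nu$ is a probability measure. Direct differentiation and the Riemann–Lebesgue lemma give
$$\sup|\nabla^j\rho|\le C_jc_0\,\xi^{j-1},\qquad \int\rho\,d\nu=\int\rho^2\,d\gamma\ge c\,\xi^{-2}.\tag{11}$$

We check that $\nu\in\mathcal P_m(2)$. Let $V_t=t^2+(1-t)^2\in[1/2,1]$, and write $\mathbb E_\gamma$ for expectation when the data are Gaussian. The Gaussian velocity $(2t-1)x/V_t$ is $1$-Lipschitz. By (1), the velocity of $\nu$ differs from it by $-\frac t{1-t}\nabla\log(1+\rho_t)$, where
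$$\rho_t(x)=\mathbb E_\gamma[\rho(x_0)\mid x_t=x]=\mathbb E\,\rho\Big(\frac{(1-t)x}{V_t}+\frac{t\zeta}{\sqrt{V_t}}\Big),\qquad\zeta\sim\gamma.$$
We have $|\nabla\rho_t|\le Cc_0(1-t)$. One Gaussian integration by parts gives $|\nabla^2\rho_t|\le Cc_0(1-t)^2/t$. The difference of the two velocities is therefore $1$-Lipschitz when $c_0$ is small.

### D.2 The Output Has Almost No High Frequencies

Let $\hat x_t=x_t/\sqrt{V_t}$, and write the stationary model for $\nu$ as $F_i=\phi_i(\hat x_{t_i})$. The density of $\hat x_t$ relative to $\gamma$ lies in $[1/2,3/2]$, so we may use $L^2(\gamma)$ norms for the $\phi_i$. Comparing with the model $(F_0,0,\dots,0)$ in (4) gives $\max_i\|\phi_i\|\le C\Gamma$.

Define
$$U_{ij}\phi=\mathbb E_\gamma[\phi(\hat x_{t_j})\mid\hat x_{t_i}],\qquad B_{ij}\phi=\mathbb E_\gamma[\rho(x_0)\phi(\hat x_{t_j})\mid\hat x_{t_i}].$$
By Bayes' rule, stationarity is equivalent to
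$$\sum_jW_{ij}(\phi_i-U_{ij}\phi_j)=-\sum_jW_{ij}(B_{ii}\phi_i-B_{ij}\phi_j).\tag{12}$$
The operator $U_{ij}$ multiplies Hermite polynomials of degree $p$ by $r_{ij}^p$, where $r_{ij}\in[0,1]$ and
$$1-r_{ij}^2=\frac{(t_i-t_j)^2}{V_{t_i}V_{t_j}}.$$
Let $Q$ be the projection onto Hermite degrees greater than $d$. It commutes with every $U_{ij}$.

**Lemma 7.** *If $t_i\ge1/2$, then $\|QB_{ij}\|\le C\xi^{-k/4}$ for every $j$.*

**Proof.** Write $t=t_i$, $l=t_j$, $r=r_{ij}$ and $\psi(y)=e^{-(1-\mathrm i\xi)|y|^2/2}$. The factor of $\rho$ in $y$ is $\operatorname{Re}\psi$. When $l\ne t$, the data point is determined by the two observations:
$$x_0=\frac{t\sqrt{V_l}\,\hat x_l-l\sqrt{V_t}\,\hat x_t}{t-l}.\tag{13}$$

*Case $l=t$.* The operator $B_{ij}$ is multiplication by $\rho_t$. The Fourier transform of $\psi$ is bounded by $C\xi^{-k/2}$, and the posterior variance $t^2/V_t$ is at least $1/2$. Hence $\sup|\rho_t|\le C\xi^{-k/2}$.

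*Case $l\ne t$ and $l\ge\xi^{-1/2}$.* The operator $B_{ij}$ is a tensor product of an operator in $y$ and a contraction in $w$. It suffices to bound the former with $\psi$ in place of $\operatorname{Re}\psi$. After conjugation by the square root of the Gaussian density, its kernel on $L^2(\mathbb R^k)$ is
$$(2\pi(1-r^2))^{-k/2}\,e^{-\Theta(y,y')}\,e^{\mathrm i\xi|y_0|^2/2},$$
where $y_0$ is given by (13) and $\Theta$ is a quadratic form. This form is nonnegative, because the covariance matrix of $(\hat x_t,\hat x_l)$ is at most $2I$.

Consequently, $e^{-\Theta}$ is the characteristic function of a Gaussian. It is an average of products of a unimodular function of $y$ and a unimodular function of $y'$, so it cannot increase the operator norm.

Up to such unimodular factors, the last exponential is $e^{-\mathrm i\lambda y\cdot y'}$ with $\lambda=\xi tl\sqrt{V_tV_l}/(t-l)^2$. Plancherel's theorem bounds the operator norm by
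$$\big((1-r^2)\lambda\big)^{-k/2}\le(\xi tl)^{-k/2}\le C\xi^{-k/4}.$$

*Case $l<\xi^{-1/2}$.* Here $1-r^2\ge1/16$. Write $B_{ij}\phi(x)$ as the integral of $\phi(x')\rho(x_0)$ against the density of $\mathcal N(rx,(1-r^2)I)$, with $x_0$ given by (13).

By (11), each derivative in $x$ that falls on $\rho$ costs at most $C\xi l\le C\xi^{1/2}$. Derivatives of the Gaussian density give Hermite polynomials with bounded second moments. The Cauchy–Schwarz inequality therefore yields $\|\nabla^kB_{ij}\phi\|\le C\xi^{k/2}\|\phi\|$.

The Hermite expansion gives $\|Q\varphi\|\le Cd^{-k/2}\|\nabla^k\varphi\|$ for any $\varphi$. Since $d\ge\xi^{3/2}$, the claim follows. ∎

Some open subinterval of $[1/2,1]$ of length at least $1/(2N+2)$ contains no level. Let $I$ be the set of indices to its right. It contains the last index. If exactly one of $i,j$ lies in $I$, then
$$\|U_{ij}Q\|\le\exp\Big(-\frac d{8(N+1)^2}\Big)\le\xi^{-k/4}.\tag{14}$$

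Set $e_i=Q\phi_i$ for $i\in I$, and $e_i=0$ otherwise. Since $\phi_0$ is linear, $e_0=0$. We estimate the residual $\sum_jW_{ij}(e_i-U_{ij}e_j)$ of $e$ for *Gaussian* data.

- For $i\in I$, it equals $Q$ applied to the right side of (12), plus $\sum_{j\notin I}W_{ij}U_{ij}Q\phi_j$.
- For $i\notin I$, it equals $-\sum_{j\in I}W_{ij}U_{ij}Q\phi_j$.

By Lemma 7 and (14), its norm is at most $CN\Gamma\xi^{-k/4}$ in both cases. Apply (4), for Gaussian data, to two models that differ by $e$. For the generator $\Phi$, defined by $F_{\rm out}=\Phi(x_1)$, we obtain
$$\|\Phi\|\le C\Gamma^2,\qquad \|Q\Phi\|\le CN\Gamma^3\xi^{-k/4}\le C\xi^{-3}.\tag{15}$$

### D.3 From Frequencies to Wasserstein Distance

Let $O_\theta$ rotate $w$ by the angle $\theta$. The law $\nu$ is invariant under $O_{2\pi/\xi}$. By uniqueness of the stationary model, $\Phi$ commutes with this rotation. So does $H=(I-Q)\Phi$, which is a polynomial of degree at most $d$.

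Thus $H_\theta(x)=O_{-\theta}H(O_\theta x)$ has period $2\pi/\xi$ in $\theta$. Let $\bar H$ be its average over $\theta$. It commutes with all the rotations, so the law of $\bar H(x_1)$ is invariant under them. In particular, $\mathbb E\rho(\bar H(x_1))=0$.

For any fixed $p\ge1$, we have
$$|\partial_\theta^pH_\theta(x)|\le C_p(1+|x|)^p\sum_{j\le p}|\nabla^jH(O_\theta x)|,\qquad \|\nabla^jH\|\le d^{j/2}\|H\|.$$
Apply the $L^1$ Poincaré inequality on one period $p$ times, and then integrate over $x\sim\gamma$. Rotation invariance and the Cauchy–Schwarz inequality give
$$\mathbb E|H(x_1)-\bar H(x_1)|\le C_p\big(\sqrt d/\xi\big)^p\,\Gamma^2.$$
Since $\sqrt d/\xi\le2N^{-\eta/2}$, a large enough $p$ makes this at most $\xi^{-3}$.

The function $\rho$ is $C$-Lipschitz, so (15) now gives $|\mathbb E\rho(\Phi(x_1))|\le C\xi^{-3}$. Comparing with (11), we conclude that
$$\mathcal W_2(\Phi_\#\gamma,\nu)\ge\mathcal W_1(\Phi_\#\gamma,\nu)\ge c\,\xi^{-2}.$$

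For $n\ge n_0:=m$, let $\mu$ be the product of $\lfloor n/m\rfloor$ copies of $\nu$ and a standard Gaussian in the remaining coordinates. Then $\mu\in\mathcal P_n(2)$. The product of the stationary models of the factors is stationary for $\mu$, so it is the unique stationary model. Squared Wasserstein distances add over products. The error is therefore at least $c\sqrt n\,\xi^{-2}\ge c'\sqrt n\,N^{-2-2\eta}$. ∎

## E Proofs of the Comparisons

**Proof of Proposition 2.** For Gaussian data, $\hat x_t=x_0\cos\theta_t+x_1\sin\theta_t$, where $\theta_t$ increases from $0$ to $\pi/2$. Uniqueness forces each row of $W$ to have a positive sum. Normalize the rows to obtain a Markov chain on the indices, stopped at $0$.

Let $\lambda_i$ be the expectation, from index $i$, of the product of $\cos\Delta\theta$ over the steps of the chain, counted as zero if the chain never stops. Conditioning on the first step shows that $F_i=\lambda_i\hat x_{t_i}$ is stationary.

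After its loops are erased, a path from $N$ to $0$ has at most $N$ steps and total angle at least $\pi/2$. Since $0\le\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we get $\lambda_N\le e^{-\pi^2/(8N)}$. The error is $\sqrt n\,(1-\lambda_N)\ge c\sqrt n/N$. ∎

**Proof of Proposition 3.** Formula (9) gives $D(\theta\cdot v)=\delta K_{0,2}\theta$, which is a word applied to the constant vector $\theta$. By (8), (9) and the count in Lemma 4, $D^k(\theta\cdot v)$ is a signed sum of at most $(Ck)^{Ck}$ words applied to $\theta$. Each has $x$-degree $k$ and $a$-degree $k+1$.

Reorder $w^*w$ as in Lemma 5. Only words consisting of gates contribute, because $\nabla\theta=0$. For $X(t)=f(x_1,1,t)$, the bound (6) then gives
$$\Big\|\frac{d^k}{dt^k}v(X(t),t)\Big\|\le\sqrt n\,(C_Lk)^{Ck}t^{-k}.$$

Take $k=\lceil\log(n/\epsilon)\rceil+k_0(L)$ and $s=\epsilon/(C_L\sqrt n)$. Cover $[s,1]$ by $O(k^{C+2}\log(1/s))$ consecutive intervals $[t',t]$ of length $h\le t'k^{-C-2}$. On each interval, let $\mathcal I$ denote interpolation at $k$ Chebyshev nodes. Its Lebesgue constant is at most $k$, and its error on $v(X(\cdot),\cdot)$ is at most $\sqrt n\,k^{-k}$.

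Starting from $Y(1)=x_1$, solve on successive intervals
$$Y(l)=Y(t)+\int_t^l\mathcal I[v(Y(\cdot),\cdot)].$$
For large $k_0$ we have $Lkh\le1/2$, so Picard iteration converges geometrically. An incoming error $e$ becomes at most $(1+2Lkh)(e+h\sqrt n\,k^{-k})$. Hence
$$\|Y(s)-X(s)\|\le e^{2Lk}\sqrt n\,k^{-k}\le\epsilon/4.$$
By Lemma 6, $Y(s)/(1-s)$ is the required target. It uses $k$ levels in each interval, and so $C_L\log^C(n/\epsilon)$ levels in total. ∎
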